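# On the gap between rank inequalities and the Lovász theta bound for the weighted stable set problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Rank inequalities and the Lovász theta body are two standard sources of upper bounds for the stable set problem. With unit weights, the closure of all rank inequalities gives the exact optimum, while the theta bound can be very weak. We ask by how much the theta bound can beat that closure when the vertices are weighted.

We show that, over $n$-vertex graphs with nonnegative weights, the largest ratio between the two bounds is $(1+o(1))\ln n$. Over graphs with stability number at most $a$, its supremum is exactly the harmonic number $\mathcal H_a$. As a consequence, for $c=n^{o(1)}$, replacing the theta body by all its valid inequalities with left-hand side coefficients in $\{0,\dots,c\}$ loses a factor $(1+o(1))\ln n/\mathcal H_c$ in the worst case. We also show that the largest ratio of the strict vector chromatic number to the Hall ratio is $(1+o(1))\ln n$. The proofs rest on bounded-degree graphs in which every set containing an $\varepsilon$ fraction of the vertices contains a stable set of size at least $(1-\varepsilon)\vartheta(G)$.

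**Keywords:** Stable set problem, Rank inequalities, Theta body, Bounded coefficients, Hall ratio

## 1 Introduction

Let $G=(V,E)$ be a graph with $n$ vertices, let $STAB(G)$ be its stable set polytope, and write $x(U)=\sum_{v\in U}x_v$. We compare the closure of the *Rank Inequalities* (RIs) of Chvátal [Chv75],
$$RSTAB(G)=\{x\in\mathbb R^V_+ : x(U)\le\alpha(G[U])\ \ \forall U\subseteq V\},$$
with the theta body [Lov79, GLS88],
$$THETA(G)=\{x\in\mathbb R^V:\exists\,Y\succeq xx^T,\ \operatorname{diag}(Y)=x,\ Y_{uv}=0\ \ \forall uv\in E\}.$$
For a relaxation $P$ and nonzero weights $w\in\mathbb R_+^V$, let $\alpha_P(G,w)=\max\{wx:x\in P(G)\}$. We write $\vartheta(G,w)$ when $P=THETA$, and we omit $w$ when $w=\mathbf 1$.

Coniglio and Gualandi [CG14] found that, with unit weights, even RIs with a small right-hand side often give a better bound than $\vartheta(G)$. They also observed that the inequalities $x(U)\le\vartheta(G[U])$ define the tightest relaxation of $THETA(G)$ with binary left-hand sides, but did not study its quality. This suggests two questions. How much better than all the RIs together can the theta body be? How much of it is lost when only its binary inequalities are kept?

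To treat both, let $\mathcal H_c=1+\frac12+\dots+\frac1c$ and define
$$P^{(c)}(G)=\{x\in\mathbb R_+^V:\pi x\le\alpha_P(G,\pi)\ \ \forall\pi\in\{0,\dots,c\}^V\}.$$
Thus $STAB^{(1)}=RSTAB$, and $THETA^{(1)}$ is the relaxation pointed out in [CG14]. With maxima taken over $n$-vertex graphs and nonnegative weights, we prove
$$\max_{G,w}\frac{\alpha_{RSTAB}(G,w)}{\vartheta(G,w)}=(1+o(1))\ln n \tag{1}$$
and, for $c=n^{o(1)}$,
$$\max_{G,w}\frac{\alpha_{THETA^{(c)}}(G,w)}{\vartheta(G,w)}=(1+o(1))\frac{\ln n}{\mathcal H_c}. \tag{2}$$
By (1), a single semidefinite program can improve on all the RIs by asymptotically the largest factor that any valid bound could. To the best of our knowledge, these ratios have not been studied before.

The upper bounds are elementary. For the lower bounds, we need graphs where $\alpha$ is close to $\vartheta$ and stays so after almost all the vertices are deleted adversarially. A small clique cover, the usual reason for $\alpha\approx\vartheta$, is useless here, since one can keep just a few of the cliques.

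Section 2 discusses related work. Section 3 gives the upper bounds and some tools. In Section 4, we turn vector colorings into stable sets that survive deletions, and we find the exact gap for a given stability number. In Section 5, we construct graphs with the required vector colorings. Section 6 proves (1) and (2), and Section 7 concludes.

## 2 Related work

The RIs with a small right-hand side are studied computationally in [CG14, CG22]. In the direction opposite to (1), Feige [Fei97] showed that $\vartheta(G)/\alpha(G)$ can be $n^{1-o(1)}$.

The closest results concern the *Hall ratio* $\rho(G)=\max_{U\ne\emptyset}|U|/\alpha(G[U])$. A constant vector $\mathbf 1/r$ lies in $RSTAB(G)$ if and only if $r\ge\rho(G)$. It lies in $STAB(G)$ if and only if $r\ge\chi_f(G)$, the fractional chromatic number. Blumenthal et al. [BLM+22] showed that $\chi_f/\rho$ is unbounded. Dvořák, Ossona de Mendez, and Wu [DOW20] did so with $\rho\le18$ and noted the upper bound $O(\log n)$. Steiner [Ste25] obtained the ratio $\Omega(\log n/(\log\log n)^3)$, and Davies, Hatzel, and Yepremyan [DHY26] made $\chi_f$ unbounded with $\rho\le2+\varepsilon$. We borrow from these works the use of layers of very different sizes, weighted inversely to their size.

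Those results separate $RSTAB$ from $STAB$. Separating it from the larger set $THETA$ is a stronger requirement. For constant vectors, it means replacing $\chi_f(G)$ by the *strict vector chromatic number* $\bar\vartheta(G)=\vartheta(\bar G)\le\chi_f(G)$ [Lov79, KMS98].

Acín et al. [ADR+17] proved that, for every $F$, the ratio $\alpha(F\boxtimes H)/\vartheta(F\boxtimes H)$ can be brought arbitrarily close to 1 by choosing $H$, where $\boxtimes$ is the strong product. Proposition 4.1 follows this idea, with two additions: one $H$ serves all $F$ with given bounds on the degree and on $\bar\vartheta$, and the stable set can be found inside prescribed dense sets. For complete $F$, this is in the spirit of the Ramsey theorems for simplices of [MR95, FR04], which we do not use. The radial vectors of Section 5.1 are standard, see [Nil91, BKM19].

## 3 Preliminaries: on upper bounds, certificates, and random graphs

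We identify a graph with its adjacency matrix. We write $J$ for an all-one matrix, $e_v$ for a unit coordinate vector, and $[m]=\{1,\dots,m\}$. The *join* of graphs is their disjoint union with all edges between different graphs added. In $F\boxtimes H$, two distinct pairs are adjacent if they are equal or adjacent in each coordinate.

### 3.1 Upper bounds

The following are versions of the usual level-set argument.

**Proposition 3.1.** *Let $P(G)$ be compact, with $STAB(G)\subseteq P(G)\subseteq THETA(G)$. Then:*

*(a) $\alpha_{RSTAB}(G,w)\le\mathcal H_{\alpha(G)}\,\alpha_{STAB}(G,w)$;*

*(b) $\alpha_{P^{(c)}}(G,w)\le\dfrac{1+\ln(cn)}{\mathcal H_c}\,\alpha_P(G,w)$;*

*(c) if $x\in RSTAB(G)$, then $x/\mathcal H_c\in P^{(c)}(G)$.*

*Proof.* (a) Let $U_s=\{v:w_v\ge s\}$. For $x\in RSTAB(G)$, we have $wx\le\int_0^\infty\alpha(G[U_s])\,ds$. The integrand can be at least $i$ only if $i\le\alpha(G)$ and $s\le\alpha_{STAB}(G,w)/i$. Sum over $i$.

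(b) Scale $w$ so that $\alpha_P(G,w)=1$, and let $x\in P^{(c)}(G)$. Then $w_v\le1$ and $x_v\le1$ for all $v$. The vector $\pi^s_v=\min\{c,\lfloor sw_v\rfloor\}$ satisfies $\pi^sx\le\alpha_P(G,\pi^s)\le s$. Moreover,
$$\int_1^{cn}\pi_v^s\,\frac{ds}{s^2}\ \ge\ \sum_{i=1}^c\Big(\frac{w_v}{i}-\frac1{cn}\Big)=\mathcal H_cw_v-\frac1n.$$
Multiplying by $x_v$ and summing gives $\mathcal H_c\,wx-1\le\ln(cn)$.

(c) For $\pi\in\{0,\dots,c\}^V$, let $U_i=\{v:\pi_v\ge i\}$. Then $\pi x=\sum_{i=1}^c x(U_i)\le\sum_{i=1}^c\alpha(G[U_i])$, and $i\,\alpha(G[U_i])\le\alpha_P(G,\pi)$. ∎

### 3.2 Certificates for the theta bound

A *$(w,k)$-certificate* for $G$ is a symmetric matrix $K\succeq ww^T/k$ such that $K_{vv}\le w_v$ for all $v$, and $K_{uv}=0$ for distinct nonadjacent $u,v$. We recall some standard facts.

**Lemma 3.2.**

*(a) If $G$ has a $(w,k)$-certificate, then $\vartheta(G,w)\le k$. For $w=\mathbf 1$, the converse holds.*

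*(b) The Kronecker product of a $(w,k)$-certificate for $F$ and a $(w',k')$-certificate for $H$ is a $(w\otimes w',kk')$-certificate for $F\boxtimes H$.*

*(c) If $\vartheta(G_j)\le k_j$ for all $j$, then the join of the $G_j$ has a $(w,1)$-certificate, where $w=1/k_j$ on $G_j$.*

*(d) $\bar\vartheta(G)\le h$ if and only if there are vectors $z_v$ with $\|z_v\|^2\le h-1$ for all $v$ and $\langle z_u,z_v\rangle=-1$ for all $uv\in E$. In that case, we may take $\|z_v\|^2=h-1$, and $\mathbf 1/h\in THETA(G)$.*

*Proof.* (a) For $x$ and $Y$ as in the definition of $THETA(G)$, we have $wx\ge\langle K,Y\rangle\ge w^TYw/k\ge(wx)^2/k$. The converse is the eigenvalue formula of [Lov79, Theorem 3].

(b) This follows from the definitions.

(c) Given $(\mathbf 1,k_j)$-certificates $K_j$, take $ww^T+\bigoplus_j(K_j/k_j-J/k_j^2)$.

(d) A matrix $K$ is a $(\mathbf 1,h)$-certificate for $\bar G$ exactly when $Z=hK-J$ is the Gram matrix of such vectors. We may raise the diagonal of $Z$ to $h-1$ and then take $Y=(Z+J)/h^2$. ∎

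### 3.3 Two facts on random graphs

**Lemma 3.3.** *Fix $g\ge3$ and even integers $d_1,\dots,d_m\ge4$. On every sufficiently large vertex set there are edge-disjoint graphs $R_1,\dots,R_m$ such that $R_i$ is $d_i$-regular, its eigenvalues on $\mathbf 1^\perp$ have absolute value at most $2\sqrt{d_i}$, and the union of the $R_i$ has no cycle of length at most $g$.*

*Proof.* Form each $R_i$ from $d_i/2$ independent uniform permutations. By Friedman's theorem [Fri08, Theorem 1.1], for each fixed $\delta>0$, its nontrivial eigenvalues have absolute value at most $2\sqrt{d_i-1}+\delta$ with probability tending to 1. The union is again a graph of the permutation model. Its numbers of cycles of lengths $1,\dots,g$ converge jointly to independent Poisson variables [DJPP13, Theorem 11]. Hence they all vanish with probability bounded away from 0. ∎

By the expander mixing lemma, $R_i$ has an edge between any two sets of density greater than $2/\sqrt{d_i}$.

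**Lemma 3.4.** *There is an absolute constant $C_0$ such that, for all $N\ge d\ge8$, some $N$-vertex graph $R$ satisfies $\|R-\frac dNJ\|\le C_0\sqrt d$ and has all its subgraphs on at most $N/d^3$ vertices 4-colorable.*

*Proof.* Sample $A$ from $G(N,d/N)$. The probability that some set of $s\le N/d^3$ vertices spans at least $2s$ edges is at most
$$\sum_{1\le s\le N/d^3}\Big(\frac{eN}{s}\Big)^s\Big(\frac{es}{4}\Big)^{2s}\Big(\frac dN\Big)^{2s}\le\sum_{s\ge1}\Big(\frac{1.3}{d}\Big)^s<\frac14.$$
Outside this event, all such subgraphs are 3-degenerate, hence 4-colorable. By Chebyshev's and Markov's inequalities, with probability at least $9/10$ there are at most $10N/d$ vertices of degree above $2d$. Let $R$ be obtained by deleting the edges at these vertices.

By [LLV17, Theorem 2.1], the following holds with probability at least $1-1/N$: deleting the edges at any set of at most $10N/d$ vertices leaves a graph within $O(\sqrt d+\sqrt{d'})$ of $\mathbb EA$ in operator norm, where $d'$ is its maximum degree. Here $d'\le2d$ and $\|\mathbb EA-\frac dNJ\|\le1$. The three events hold together with positive probability. ∎

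## 4 From vector colorings to stable sets

### 4.1 A universal factor for the strong product

**Proposition 4.1.** *Let $h\ge2$, $\Delta\in\mathbb N$, and $0<\varepsilon<1$. There is a graph $H$ with $\vartheta(H)\le h+\varepsilon$ and the following property. Let $F$ be any graph with maximum degree at most $\Delta$ and $\bar\vartheta(F)\le h$, and let $A_v\subseteq V(H)$, $v\in V(F)$, be any sets of density at least $\varepsilon$. Then $\{(v,a):a\in A_v\}$ contains a stable set of $F\boxtimes H$ of size at least $(1-\varepsilon)|V(F)|$.*

The vertices of $H$ will be vectors, nonadjacent when their inner product has one prescribed value. A random projection of a vector coloring of $F$ achieves this value approximately. Additional coordinates of negligible norm then cancel the errors exactly.

*Proof.* **Step 1: discretization.** Let $g,g'$ be jointly normal, each standard, with covariance $-1/(h-1)$. Split $\mathbb R$ into $m$ intervals of equal normal probability, and let $\iota(g)\in[m]$ be the index of the interval containing $g$. As $m$ grows, $g$ is approximated arbitrarily well in $L^2$ by rational-valued functions of $\iota(g)$. Clearing denominators, we find $m$ and $\psi:[m]\to\mathbb Z$ such that
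$$\sigma=\mathbb E\,\psi(\iota(g))^2,\qquad\kappa=-\mathbb E\,\psi(\iota(g))\psi(\iota(g'))$$
satisfy $\kappa>0$ and $\sigma/\kappa<h-1+\varepsilon$.

**Step 2: the graph $H$.** Let $L=\Delta+1$ and $\eta=\varepsilon2^{-L-2}$, and fix an even $d>4/\eta^2$. Let $b$ be an integer, sufficiently large in terms of the constants chosen so far, and put $T=\lfloor b^{5/8}\rfloor$. Applying $\psi$ coordinatewise, define
$$\Sigma=\{a\in[m]^b:\|\psi(a)\|^2\le\sigma b+T\}.$$
By Chebyshev's inequality, $|\Sigma|\ge m^b/2$.

Lemma 3.3 gives edge-disjoint $d$-regular graphs $R_s$, $-T\le s\le T$, on a set $C$, with triangle-free union $R$. Take $C$ so large that any $\Delta$ balls of radius 2 in $R$ cover at most $\eta|C|$ elements. With $M=\sum_s sR_s$, define
$$\zeta(\gamma)=T^{3/4}e_\gamma+\tfrac12T^{-3/4}Me_\gamma\qquad(\gamma\in C).$$
Then $\|\zeta(\gamma)\|^2\le(1+d)T^{3/2}=o(b)$, and
$$\langle\zeta(\gamma),\zeta(\gamma')\rangle=\begin{cases}s&\text{if }\gamma\gamma'\text{ is an edge of }R_s,\\0&\text{if }\operatorname{dist}_R(\gamma,\gamma')>2.\end{cases}\tag{3}$$

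Let $V(H)=\Sigma\times C^L$. Assign to the vertex $(a,\gamma_1,\dots,\gamma_L)$ the vector $\Psi=(\psi(a),\zeta(\gamma_1),\dots,\zeta(\gamma_L))$. Two distinct vertices are nonadjacent exactly when their vectors have inner product $-\lfloor\kappa b\rfloor$. Since $\|\Psi\|^2\le\sigma b+o(b)$, Lemma 3.2(d), applied to $\bar H$, gives $\vartheta(H)\le h+\varepsilon$.

**Step 3: an approximate solution.** We use the following averaging fact. If a subset of a product of two finite sets has density at least $\delta$, then at least a $\delta/2$ fraction of its sections have density at least $\delta/2$.

Let $A_v'$ be the set of $a\in\Sigma$ over which the section of $A_v$ has density at least $\varepsilon/2$. Then $A'_v$ has density at least $\varepsilon/4$ in $[m]^b$.

Take vectors $z_v$ for $F$ as in Lemma 3.2(d), with $\|z_v\|^2=h-1$, and independent standard Gaussian vectors $g_1,\dots,g_b$. The point
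$$a_v^0=\Big(\iota\big(\langle z_v,g_j\rangle/\sqrt{h-1}\big)\Big)_{j\in[b]}$$
is uniform in $[m]^b$. Call $v$ *bad* if $a_v^0$ has Hamming distance more than $b^{3/5}$ from $A_v'$, or if
$$|\langle\psi(a_u^0),\psi(a_v^0)\rangle+\kappa b|>b^{3/5}$$
for some neighbor $u$ of $v$.

The first event has probability at most $(4/\varepsilon)\exp(-b^{1/5}/2)$, by the bounded differences inequality [McD89]. The second has probability $O(\Delta b^{-1/5})$, by Chebyshev's inequality. Neither bound depends on $F$ or on the sets $A_v$. For large $b$, we can therefore fix an outcome with at most $\varepsilon|V(F)|$ bad vertices. Delete them from $F$.

For each remaining $v$, choose $a_v\in A_v'$ within distance $b^{3/5}$ of $a_v^0$. For each remaining edge $uv$, the integer
$$s_{uv}=-\lfloor\kappa b\rfloor-\langle\psi(a_u),\psi(a_v)\rangle$$
is $O(b^{3/5})$. Hence $|s_{uv}|\le T$.

**Step 4: canceling the errors.** Properly color the edges of $F$ with $L$ colors, by Vizing's theorem. In round $i=1,\dots,L$, we choose $\gamma_{v,i}\in C$ for all $v$. We maintain that, after round $i$, the section of $A_v$ over $(a_v,\gamma_{v,1},\dots,\gamma_{v,i})$ has density at least $\varepsilon2^{-i-1}$. By averaging, the values of $\gamma_{v,i}$ that maintain this form a set of density at least $\varepsilon2^{-i-1}\ge2\eta$.

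In round $i$, process one at a time the edges of color $i$ and the vertices they do not cover. When $v$ is processed, exclude all values within distance 2 in $R$ of a value already given in this round to a neighbor of $v$. A set of density at least $\eta>2/\sqrt d$ remains. For an uncovered vertex, take any remaining value. For an edge $uv$ of color $i$, take remaining values $\gamma_{u,i},\gamma_{v,i}$ that are adjacent in $R_{s_{uv}}$. These exist by expander mixing.

After round $L$, each $v$ has a label in $A_v$. By (3), for an edge $uv$, the product $\langle\zeta(\gamma_{u,i}),\zeta(\gamma_{v,i})\rangle$ is $s_{uv}$ if $uv$ has color $i$, and 0 otherwise. The vectors of the two labels thus have inner product $-\lfloor\kappa b\rfloor<0$. So the labels are distinct and nonadjacent in $H$, and the labeled vertices form the required stable set. ∎

### 4.2 The gap for a given stability number

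**Theorem 4.2.** *For every integer $a\ge1$, the supremum of $\alpha_{RSTAB}(G,w)/\vartheta(G,w)$ over graphs with $\alpha(G)\le a$ and nonnegative weights is $\mathcal H_a$.*

*Proof.* The upper bound follows from Proposition 3.1(a). For the lower bound, fix $0<\varepsilon<1/a$. Let $G_1$ be a single vertex. For $2\le i\le a$, let $G_i$ be the graph of Proposition 4.1 for $h=i$ and $\Delta=i-1$.

Apply that proposition to the complete graph on $i$ vertices, with all the sets $A_v$ equal. Since $(1-\varepsilon)i>i-1$, every subset of $V(G_i)$ of density at least $\varepsilon$ contains a stable set of size $i$. As $\vartheta(G_i)\le i+\varepsilon$, we have $\alpha(G_i)=i$.

Let $G$ be the join of $G_1,\dots,G_a$, so that $\alpha(G)=a$. Let $x$ spread one unit uniformly over each $G_i$. If $\alpha(G[U])=j\ge1$, then $U$ has density below $\varepsilon$ in each $G_i$ with $i>j$, whence $x(U)\le j+a\varepsilon$. Thus $x/(1+a\varepsilon)\in RSTAB(G)$.

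With $w=1/(i+\varepsilon)$ on $G_i$, Lemma 3.2 gives $\vartheta(G,w)\le1$, while $wx=\sum_i1/(i+\varepsilon)$. Let $\varepsilon\to0$. ∎

These graphs are far too large to yield (1). For that, we need layers with only $n^{o(1)}$ times more vertices than their stability number, and we will use one fixed $H$ for all of them.

## 5 Graphs whose small subgraphs have good vector colorings

From now on, $p$ is an even integer larger than a suitable absolute constant, and
$$q=\frac{p^{15}}2,\qquad h=\Big(1+\frac8p\Big)\frac qp,\qquad\Delta=p^{29}-1.$$
Let $\beta(F)$ be the largest order of an induced subgraph of $F$ with maximum degree at most $\Delta$ and $\bar\vartheta\le h$. This parameter is monotone under taking induced subgraphs, and
$$\alpha(F)\le\beta(F)\le p^{29}\alpha(F).\tag{4}$$
Proposition 4.1 will convert $\beta$ into a stability number.

### 5.1 The basic graph

**Proposition 5.1.** *For every sufficiently large multiple $N$ of $p^2$, there is an $N$-vertex graph $F_0$ with maximum degree at most $\Delta$ such that $\vartheta(F_0)\le N/q$ and*
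$$\beta(F_0[W])\ge(1-1/p)\min\{|W|,N/p\}\qquad\forall W\subseteq V(F_0).$$

The vertices of $F_0$ will be subsets of a near-Ramanujan graph of large girth. On such a graph, the spectral bound for $\vartheta$ is nearly tight. Passing to subsets forces every $W$ to load its vertices almost evenly.

*Proof.* **Step 1: the graph.** Let $X$ be a set of $N/p^2$ *sites*, and put $D=p^{12}$ and $\ell=p+1$. By Lemma 3.3, take on $X$ a $D$-regular graph $A$ and $p^7$-regular graphs $B_1,\dots,B_{p^2}$, edge-disjoint and with no cycle of length at most $2\ell+5$ in their union.

The vertices of $F_0$, called *blocks*, are the $N$ pairs $(x,j)\in X\times[p^2]$. We identify $(x,j)$ with the neighborhood of $x$ in $B_j$. Each block has $p^7$ sites, and each site lies in $p^9$ blocks. Distinct blocks $u,v$ are adjacent if some $x\in u$ and $y\in v$ are equal or adjacent in $A$. The maximum degree is at most $p^{16}(D+1)\le\Delta$.

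Let $\Gamma$ consist of $A$ together with the incidence graph between sites and blocks. The map that fixes the sites and sends $(x,j)$ to $x$ is a locally injective homomorphism from $\Gamma$ to the union of $A$ and the $B_j$. Hence $\Gamma$ has no cycle of length at most $2\ell+5$. This gives two properties:

- **(G1)** Distinct sites of a block have distance more than $2\ell$ in $A$, and distinct blocks share at most one site.
- **(G2)** Adjacent blocks are joined in $\Gamma$ by exactly one path of length at most $2\ell+2$. It passes through a common site or through one edge of $A$.

**Step 2: the theta bound.** Let $B=[B_1\ \cdots\ B_{p^2}]$ be the incidence matrix of sites and blocks, and define
$$K_0=p^{-7}B^T\Big(I+\frac{A}{2p^6}\Big)B.$$
This matrix vanishes on nonadjacent pairs, and its diagonal entries are 1 by (G1). The eigenvalue bound on $A$ gives $I+A/(2p^6)\succeq p^6J/(2|X|)$. Since $B^TJB=p^{14}J$, we get $K_0\succeq qJ/N$. So $K_0$ is a $(\mathbf 1,N/q)$-certificate.

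**Step 3: pruning.** It suffices to consider $W$ with $|W|\le N/p=p|X|$. The *load* of a site is the number of blocks of $W$ that contain it. The average load is at most $p^8$.

On $\mathbf 1^\perp$, the matrix $BB^T=\sum_jB_j^2$ has norm at most $4p^9$. Hence the squared deviations of the loads from their average sum to at most $4p^9|W|$. The set $S$ of sites with load above $p^8+p^7$ therefore satisfies
$$|S|\le4|W|/p^5\le4|X|/p^4.$$

Let $\nu_x$ be the indicator vector of the $A$-neighbors of $x$ in $S$. The numbers $\|\nu_x\|^2$ have average at most $4p^8\le p^9/2$, and their squared deviations sum to at most $4D|S|$. Thus $S'=\{x:\|\nu_x\|^2>p^9\}$ satisfies
$$|S'|\le16|S|/p^6\le64|W|/p^{11}.$$
Let $W'$ consist of the blocks of $W$ that avoid $S'$. Then $|W\setminus W'|\le p^9|S'|\le|W|/p$. It remains to show that $\bar\vartheta(F_0[W'])\le h$.

**Step 4: vectors for the sites.** With $\theta^2=\sqrt{D-1}/(2p)$, define $\omega_x\in\mathbb R^X$ by
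$$\omega_x=\theta\sum_{j=1}^{\ell}(-1)^j(D-1)^{-j/2}\sum_{y:\,\operatorname{dist}_A(x,y)=j}e_y.$$
There are $D(D-1)^{j-1}$ sites at distance $j$ from $x$, so
$$\|\omega_x\|^2=\frac{\theta^2\ell D}{D-1}\le\Big(1+\frac2p\Big)\frac{p^6}2.$$
If $xy$ is an edge of $A$ and $1\le j<\ell$, there are $2(D-1)^j$ sites whose distances from $x$ and $y$ are $j$ and $j+1$, in either order. Hence $\langle\omega_x,\omega_y\rangle=-2\theta^2(\ell-1)/\sqrt{D-1}=-1$.

With $\mu=\sqrt{p^5/4}$, define vectors in $\mathbb R^X\oplus\mathbb R^X$ by
$$s_x=\begin{cases}(\omega_x,\ -\nu_x/\mu)&\text{if }x\notin S,\\(0,\ \mu e_x-\nu_x/(2\mu))&\text{if }x\in S.\end{cases}$$
Since $A$ is triangle-free, $\langle s_x,s_y\rangle=-1$ for every edge $xy$ of $A$, whether zero, one, or two of its ends lie in $S$. Also, $\langle s_x,s_y\rangle=0$ when $\operatorname{dist}_A(x,y)>2\ell$.

Let $M_x=p^8+p^7$ for $x\notin S$ and $M_x=p^9$ for $x\in S$. Then $M_x$ is an upper bound on the load of $x$. For $x\notin S'$, we have
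$$\|s_x\|^2\le\begin{cases}(1+2/p)p^6/2+4p^4&\text{if }x\notin S,\\p^5/4+p^4&\text{if }x\in S.\end{cases}$$
In both cases,
$$\|s_x\|^2+1\le h_0/M_x,\qquad\text{where }h_0=(1+5/p)p^{14}/2.\tag{5}$$

**Step 5: vectors for the blocks.** Suppose $x$ lies in $m_x\ge1$ blocks of $W'$. Then $x\notin S'$ and $m_x\le M_x$. The polynomial $\|s_x\|^2-2\sqrt{h_0}\,\xi+(m_x-2)\xi^2$ is nonnegative at $\xi=0$. By (5), it is at most $-1$ at $\xi=\sqrt{h_0}/M_x$. So some $\xi_x\in[0,\sqrt{h_0}/M_x]$ satisfies
$$\|s_x\|^2-2\sqrt{h_0}\,\xi_x+(m_x-2)\xi_x^2=-1.\tag{6}$$
For $u\in W'$, define
$$z_u=\Big(\sum_{x\in u}s_x,\ \ \sqrt{h_0}\,e_u-\sum_{x\in u}\xi_x\sum_{v\in W'\setminus\{u\}:\,x\in v}e_v\Big).$$
By (G1), (5), and $M_x\ge p^8$,
$$\|z_u\|^2=h_0+\sum_{x\in u}\big(\|s_x\|^2+(m_x-1)\xi_x^2\big)\le h_0\Big(1+\frac2p\Big)-1\le h-1.$$

Let $u,v\in W'$ be adjacent, and apply (G2).

- If their path uses an edge $xy$ of $A$, the first components of $z_u,z_v$ have inner product $\langle s_x,s_y\rangle=-1$. The second components have disjoint supports.
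- If their path uses a common site $x$, the first components have inner product $\|s_x\|^2$. The supports of the second components meet only in the $m_x$ blocks containing $x$, so $\langle z_u,z_v\rangle$ is the left-hand side of (6).

In both cases $\langle z_u,z_v\rangle=-1$, and Lemma 3.2(d) concludes the proof. ∎

### 5.2 Making very small subgraphs negligible

We will join about $p\ln n$ layers while $p$ stays fixed. We thus need $|W|/\beta(F[W])$, relative to its value on the whole layer, to keep decreasing as $W$ shrinks. We achieve this by connecting many copies of $F_0$ through sparse random graphs. Let $t=p^{30}$.

**Proposition 5.2.** *Let $m\ge1$, and let $N\ge t^{4m}$ be as in Proposition 5.1. There is a graph $F$ with $t^mN$ vertices and $\vartheta(F)\le(1+1/p)N/q$ such that, for every $W\subseteq V(F)$ and $b\ge\beta(F[W])$:*

*(a) if $b<(1-1/p)N/p$, then $|W|\le2bt^m$;*

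*(b) if $N\ge2bt^{13i}$ for some $i\in[m]$, then $|W|\le2^{-i}bt^m$.*

*Proof.* For $i\in[m]$, let $R_i$ be a graph on $V(F_0)$ given by Lemma 3.4 with $d=t^{4i}$. The *level* of two distinct tuples $a,a'\in[t]^m$ is the largest $i$ with $a_i\ne a'_i$. Let $L_i$ be the 0/1 matrix of the pairs of level $i$. Then $I+\sum_iL_i=J$ and $\|L_i\|\le t^i$.

Define $F$ on $[t]^m\times V(F_0)$ by the adjacency matrix $I\otimes F_0+\sum_iL_i\otimes R_i$, and let
$$K=I\otimes K_0+\sum_{i=1}^m qt^{-4i}L_i\otimes R_i+\frac1pI.$$
We have
$$K-\frac qNJ=I\otimes\Big(K_0-\frac qNJ\Big)+\sum_{i=1}^m qt^{-4i}L_i\otimes\Big(R_i-\frac{t^{4i}}NJ\Big)+\frac1pI.$$
The first term is positive semidefinite, and the second has norm at most $C_0q\sum_it^{-i}\le1/p$. Hence $K/(1+1/p)$ is a $(\mathbf 1,(1+1/p)N/q)$-certificate.

(a) By Proposition 5.1, $W$ has at most $b/(1-1/p)\le2b$ vertices in each of the $t^m$ copies of $F_0$.

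(b) The hypothesis of (a) also holds here. Split the copies into $t^{m-i}$ groups according to $(a_{i+1},\dots,a_m)$, and let $W^*$ be the part of $W$ in one group. Then $|W^*|\le2bt^i\le N/t^{12i}$.

The projection of $W^*$ to $V(F_0)$ therefore induces a 4-colorable subgraph in each of $R_1,\dots,R_i$. Moreover, $F_0$ is $p^{29}$-colorable. The product of these colorings gives a proper coloring of $F[W^*]$. By (4), $|W^*|\le p^{29}4^ib$. Summing over the groups, we get $|W|\le p^{29}(4/t)^i\,bt^m\le2^{-i}bt^m$. ∎

## 6 The worst-case gap

For given $p$, let $H$ be the graph of Proposition 4.1 for $h$ and $\Delta$ as in Section 5 and $\varepsilon=p^{-30}$. For $U\subseteq V(F)\times V(H)$, let $W_U$ be the set of vertices $v$ whose section $\{a:(v,a)\in U\}$ has density at least $p^{-30}$. Applying Proposition 4.1 to a subgraph that attains $\beta(F[W_U])$, we obtain
$$\alpha\big((F\boxtimes H)[U]\big)\ge(1-p^{-30})\,\beta(F[W_U]).\tag{7}$$
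We first record what this gives for the basic graph.

**Corollary 6.1.** *For every $\delta>0$, there are arbitrarily large graphs $G$, with maximum degree bounded in terms of $\delta$, in which every set of at least $\delta|V(G)|$ vertices contains a stable set of size at least $(1-\delta)\vartheta(G)$.*

*Proof.* Take $G=F_0\boxtimes H$. Its degrees are below $p^{29}|V(H)|$, and $\vartheta(G)\le(h+1)N/q=(1+O(1/p))N/p$. If $U$ has density at least $2/p$, then $|W_U|\ge N/p$. By (7) and Proposition 5.1, $\alpha(G[U])\ge(1-O(1/p))N/p$. Choose $p$ large in terms of $\delta$. ∎

**Theorem 6.2.** *For every $\delta>0$ and all sufficiently large $n$, there are an $n$-vertex graph $G$, nonzero weights $w\ge0$, and a constant vector $x\in RSTAB(G)$ such that*
$$wx\ge(1-\delta)\ln n\cdot\vartheta(G,w).$$
*Together with Proposition 3.1(a), this proves (1).*

*Proof.* Fix $p$, and hence $H$, and let $n\to\infty$.

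**Step 1: the layers.** Let $N_1$ be the least multiple of $p^2$ that is at least $\exp(\sqrt{\ln n})$. Let $N_{j+1}$ be the least multiple of $p^2$ that is at least $(1+1/p)N_j$. Let $k$ be the last index with $N_k\le n\exp(-\sqrt{\ln n})$. Then
$$k=(1+o(1))\frac{\ln n}{\ln(1+1/p)},$$
so $k\ge p\ln n$ for large $n$.

Put $m=\lceil\log_2k\rceil$. Since $t^{4m}$ is polylogarithmic in $n$, Proposition 5.2 applies with $N=N_j$ for all $j\le k$. Let $F_1,\dots,F_k$ be the resulting graphs, and let $F$ be their join.

**Step 2: subsets of $F$.** We claim that
$$|W|\le\lambda\,\beta(F[W])\quad\forall W\subseteq V(F),\qquad\text{where }\lambda=t^mp^2\Big(1+O\Big(\frac{\ln p}p\Big)\Big)\tag{8}$$
and the implied constant is absolute. Let $W\neq\emptyset$, $b=\beta(F[W])$, and $W_j=W\cap V(F_j)$.

First consider the layers with $(1-1/p)N_j/p\le b$. Since the $N_j$ grow by factors of at least $1+1/p$, these layers have in total at most
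$$t^m\cdot(p+1)\cdot\frac{p^2b}{p-1}$$
vertices.

For any other layer, let $i(j)$ be the largest $i\in\{0,\dots,m\}$ with $N_j\ge2bt^{13i}$. It exists because $N_j>pb$. Proposition 5.2 gives $|W_j|\le2^{1-i(j)}bt^m$.

For a fixed $i<m$, the $N_j$ with $i(j)=i$ lie within a factor $t^{13}$ of each other, so there are $O(p\ln p)$ of them. Summing over $i<m$, these layers contribute $O(p\ln p)\,bt^m$. The layers with $i(j)=m$ contribute at most $k2^{1-m}bt^m\le2bt^m$. This proves (8).

**Step 3: the rank inequalities.** Let $G=F\boxtimes H$. For large $n$, it has at most $|V(H)|\,t^m(p+1)N_k\le n$ vertices.

Let $U\subseteq V(G)$, and let $W^+$ be its projection to $V(F)$. A stable set of $F[W^+]$ lifts to a stable set of $G[U]$. By (4), $\beta(F[W^+])\le p^{29}\alpha(G[U])$. With (7) and (8), we get
$$\frac{|U|}{|V(H)|}\le|W_U|+p^{-30}|W^+|\le\lambda\Big(\frac1{1-p^{-30}}+\frac1p\Big)\alpha(G[U])\le\lambda\Big(1+\frac2p\Big)\alpha(G[U]).$$
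Hence the vector $x$ with all entries equal to $1/\big(|V(H)|\,\lambda\,(1+2/p)\big)$ satisfies every RI.

**Step 4: the weights.** Give weight $q/((1+1/p)N_j)$ to every vertex of $V(F_j)\times V(H)$. By Lemma 3.2(a)–(c), $\vartheta(G,w)\le h+1$. Each of the $k$ layers has total weight $|V(H)|\,t^mq/(1+1/p)$. Therefore
$$\frac{wx}{\vartheta(G,w)}\ge\frac{k\,t^mq}{(1+1/p)(1+2/p)\,\lambda\,(h+1)}\ge\Big(1-O\Big(\frac{\ln p}p\Big)\Big)\frac kp.$$
Recall that $k/p\ge\ln n$, and choose $p$ large in terms of $\delta$.

Finally, add isolated vertices of weight 0 to reach exactly $n$ vertices. This changes neither $\vartheta(G,w)$ nor $\rho(G)$, so the constant vector still satisfies every RI. ∎

**Corollary 6.3.** *Let $P$ assign to each graph a compact set with $STAB(G)\subseteq P(G)\subseteq THETA(G)$. Uniformly in $c\ge1$, over $n$-vertex graphs and nonnegative weights,*
$$(1-o(1))\frac{\ln n}{\mathcal H_c}\ \le\ \max_{G,w}\frac{\alpha_{P^{(c)}}(G,w)}{\alpha_P(G,w)}\ \le\ \frac{1+\ln(cn)}{\mathcal H_c}.$$
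*In particular, (2) holds for $c=n^{o(1)}$.*

*Proof.* The upper bound is Proposition 3.1(b). For $G,w,x$ as in Theorem 6.2, Proposition 3.1(c) gives $x/\mathcal H_c\in P^{(c)}(G)$, and $\alpha_P(G,w)\le\vartheta(G,w)$. ∎

Thus, to approximate every $n$-vertex theta body within a constant factor by inequalities with nonnegative integer left-hand sides, coefficients of size $n^{\Omega(1)}$ are necessary and sufficient. Rounding the right-hand sides, as in the general scheme of [CG14], does not help in the binary case. The closure of $x(U)\le\lfloor\vartheta(G[U])\rfloor$ lies between $RSTAB(G)$ and $THETA^{(1)}(G)$, so its worst-case ratio to the theta bound is also $(1+o(1))\ln n$.

**Corollary 6.4.** *The maximum of $\bar\vartheta(G)/\rho(G)$ over $n$-vertex graphs is $(1+o(1))\ln n$.*

*Proof.* Proposition 3.1(a), applied to the point $\mathbf 1/\rho(G)$, gives $\chi_f(G)\le\mathcal H_n\rho(G)$, and $\bar\vartheta\le\chi_f$. Conversely, in Theorem 6.2 we have $wx\le w(V)/\rho(G)$. Lemma 3.2(d) gives $\vartheta(G,w)\ge w(V)/\bar\vartheta(G)$. Hence $\bar\vartheta(G)/\rho(G)\ge(1-\delta)\ln n$. ∎

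## 7 Concluding remarks

We have determined how far the theta bound can improve on the closure of rank inequalities for the weighted stable set problem. The supremum of the ratio is $\mathcal H_a$ for stability number at most $a$, and its maximum is $(1+o(1))\ln n$ on $n$ vertices. For $c=n^{o(1)}$, allowing coefficients up to $c$ reduces the loss on the theta body by asymptotically the factor $\mathcal H_c$.

Our graphs are very large, and the results do not bear on instances of the size tested in [CG14]. We have also not estimated the $o(1)$ terms. Finally, the Hall ratio of the graphs in Theorem 6.2 grows with $n$. It would be interesting to know the largest possible order of $\bar\vartheta(G)$ among $n$-vertex graphs of bounded Hall ratio.
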